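# Hopf limit cycles need not persist: a smoothed relay feedback system with no periodic orbit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the relay in a feedback loop is replaced by an amplifier and a hyperbolic tangent. If the plant's root locus crosses into the right half plane and stays there, then Hopf bifurcation theory suggests a limit cycle at every higher gain. We show that this is false. We construct a stable rational plant with positive DC gain, relative degree one and one positive real zero. At one particular gain, higher than all the crossing gains, every trajectory is bounded, the only equilibrium is hyperbolic and unstable, and there is no periodic orbit. The same holds for every smooth, odd, bounded sigmoid that is concave on the positive axis and has a nonzero cubic term. The plant has a large unspecified order and finely tuned coefficients. We make no claim about the ideal relay.

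**Index terms.** Relay feedback, Lur'e system, limit cycle, global Hopf bifurcation, root locus, invariant torus.

## I. Introduction

A relay auto-tuner [1] closes a loop around an unknown plant and waits for a periodic oscillation. One way to predict the outcome is to smooth the relay. This gives the smooth feedback system (SFS)
$$Y=G(s)u,\qquad u=-S(\gamma Y),\tag{1}$$
where $S=\tanh$ and $\gamma>0$ is a gain.

Let $G$ be stable, with positive DC gain. Then all trajectories are bounded, and the origin is the only equilibrium. The origin can lose stability only when the root locus crosses the imaginary axis at complex conjugate values, and such a crossing generically creates a limit cycle. If the origin stays unstable as the gain rises, must some periodic orbit survive?

### A. Previous results on sustained oscillations

Rabi [2] calls a rational plant *BRL-URF* (bounded and restless under relay feedback) if it is stable, and has relative degree one, positive DC gain and an odd number of positive real zeros. Second order plants of this kind have a globally attracting relay limit cycle [3].

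For the SFS, [2] applies the local Hopf theorem [4] and the global theorem of Alexander and Yorke [5], and lists the trends that the Hopf orbits may follow. In the desired trend, called (T1) there, periodic orbits of bounded size and period exist at every gain beyond the crossing. Finding an argument that guarantees (T1) is left open in [2].

Instability and boundedness do force typical trajectories to oscillate in the sense of Yakubovich [6], but this does not mean periodicity. Periodic orbits are guaranteed when the dynamics is essentially planar. This is so for monotone cyclic systems [7], and under the frequency conditions of [8], [9]. Total positivity gives related results for discrete-time relay loops [10].

For general vector fields, periodic orbits can be destroyed by making their periods unbounded. This goes back to Fuller [11] and to Wilson's plug [12], which traps an orbit on invariant tori. It led to Kuperberg's counterexample to the Seifert conjecture [13]. The blue-sky catastrophe [14] similarly traps a relaxation oscillation on a fast periodic orbit.

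We borrow the idea of trapping from these works. However, a plug changes the vector field freely inside a small region of state space. In (1) the nonlinearity is scalar and prescribed, and we can choose only a linear filter.

### B. Our results

We call $S$ a *sigmoid* if it is smooth, odd, bounded and concave on $[0,\infty)$, with $S'(0)=1$ and $S'''(0)<0$. Both $\tanh$ and $\arctan$ qualify.

**Theorem 1.** *For every sigmoid $S$ there is a BRL-URF plant such that:*

1. *For every $\gamma\ge1$, the origin is the only equilibrium of (1), and it is hyperbolic and unstable.*
2. *The root locus crosses the imaginary axis. All crossings are at complex conjugate values, and at gains below one.*
3. *At $\gamma=1$, the system (1) has no periodic orbit.*

Thus (T1) fails at every Hopf point of this plant. The describing function also predicts a limit cycle here, since it takes every value in $(0,1)$. What the loop has instead is a pair of attracting tori with irrational rotation numbers.

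Part 3 concerns one gain, which can be moved anywhere by scaling the plant. We do not claim that periodic orbits are absent at other gains or for nearby plants.

Our loop is a relaxation oscillator that rings after each jump. As the ringing decays, it passes a waveform of zero mean, at which the slow drift stalls (Section III). Holding the ringing steady there would create a periodic orbit. So we design a trap that holds it there only on average (Section IV). A linear filter can realize this trap, because it can distinguish waveforms by their harmonics (Section V). Section VI confines every periodic orbit to the trap, and Section VII excludes those inside it.

## II. Preliminaries

### A. The plant

Let $\Phi$ be a stable, proper, real rational function with $\Phi(\infty)>0$. Take small positive parameters $\sigma\le\kappa,\ \mu,\ \varepsilon,\ \zeta$, and put $K=12/(|S'''(0)|\zeta^2)$. Our plant is
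$$G(s)=-\frac{K+\zeta^3s}{K+M(s)},$$
$$M(s)=s^2-6+\zeta s\Phi(s)+\frac{\zeta\varepsilon}{s-\zeta\varepsilon/(2K)}-\frac{\sigma}{1+\frac25\kappa(\mu s/\zeta)+(\mu s/\zeta)^2}.$$

Primes denote derivatives in $t$, and dots denote derivatives in the slow time $\tau=\zeta t$. With $Y=\zeta(y+\zeta^3y'/K)$, the SFS at $\gamma=1$ becomes
$$\begin{aligned}
y''&=6y-N(y)+w-\zeta\Phi[y']+e,\qquad w=p+x,\\
\dot p&=\varepsilon\big(p/(2K)-y\big),\\
\mu^2\ddot x&+\tfrac25\kappa\mu\dot x+x=\sigma y .
\end{aligned}\tag{2}$$
Here $\Phi[\cdot]$ denotes filtering, and
$$N(y)=K\big(y-S(\zeta y)/\zeta\big)=2y^3+O(\zeta^2),\qquad e=K\big(S(Y)-S(\zeta y)\big)/\zeta .$$
Note that $|e|\le\zeta^3|y'|$. We call $x$ the *resonator*. Reversing all signs preserves (2), and we call this *mirroring*.

**Lemma 1.** *For small $\zeta$, uniformly in $0<\varepsilon\le1$, the plant is BRL-URF, parts 1 and 2 of Theorem 1 hold, and*
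$$\operatorname{Re}M(i\Omega)\le-2-\Omega^2/2\quad\text{for real }\Omega.\tag{3}$$

*Proof.* Since $\sigma\le\kappa$, the last term of $M$ has modulus at most $3$ on the closed right half plane. The preceding term has negative real part on the imaginary axis. This gives (3).

Suppose that $K+M(s)=0$ with $\operatorname{Re}s\ge0$. If $|s|\le\sqrt K/2$, then only the term containing $\varepsilon$ can cancel $K$. This forces $s=(\zeta\varepsilon/K)(-\frac12+o(1))$. If $|s|\ge\sqrt K/2$, then $s^2+\zeta\Phi(\infty)s+K-6=O(\zeta)$, which forces $\operatorname{Re}s=-\zeta\Phi(\infty)/2+O(\zeta^2)$. Both cases contradict $\operatorname{Re}s\ge0$, so $G$ is stable.

The relative degree is one, the only right half plane zero is $\zeta\varepsilon/(2K)$, and $G(0)=K/(K+6+\sigma)>0$.

The closed loop poles solve $M(s)-\gamma\zeta^3s=K(\gamma-1)$. For $\gamma\ge1$, (3) excludes imaginary roots, and $M(1)<0$ gives a real root above $1$. A crossing at $s=0$ is impossible because $G(0)>0$. ∎

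### B. The ringing

At $\zeta=0$ we get Duffing's equation, with energy $E$:
$$y''=6y-2y^3+w,\qquad E=\tfrac12y'^2+\tfrac12y^4-3y^2-wy.\tag{4}$$
It has two wells when $|w|<4$, and one otherwise.

A *ring* $o$ is a value of $w$ together with a connected component of a level set of $E$. Rings carry the quotient topology. A ring is either a closed orbit, or is *critical* and contains exactly one equilibrium. In both cases it carries exactly one invariant probability measure. Hence the time averages
$$\bar y(o)=\langle y\rangle,\qquad D(o)=\langle y'\,\Phi[y']\rangle$$
are continuous in $o$. The *dissipation* $D$ vanishes on critical rings.

On a closed orbit $y=\bar y+\sum_{n\ge1}c_n\cos n\omega t$, of period $P=2\pi/\omega$, we have
$$D=\tfrac12\sum_{n\ge1}R(n\omega)\,n^2\omega^2c_n^2,\qquad R(\Omega)=\operatorname{Re}\Phi(i\Omega).\tag{5}$$
Let $J$ be the area enclosed by a ring. On closed orbits, $J=P\langle y'^2\rangle$, $\partial_EJ=P$ and $\partial_wJ=P\bar y$.

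### C. Two standard tools

**Persistence** [15]. Let a smooth system have a compact invariant manifold, possibly with boundary, that attracts exponentially. Suppose that tangent vectors along it grow or shrink at most polynomially. Then nearby systems have a nearby locally invariant manifold, which contains every orbit that stays near it for all time. The manifold and its stable fibres depend $C^k$-smoothly on parameters, for any given $k$.

**Averaging** [16]. Consider a smooth system $X'=\zeta F(X,\varphi,\zeta)$, $\varphi'=\omega(X)+O(\zeta)$, with one angle $\varphi$ and $\omega>0$. For small $\zeta>0$, each hyperbolic periodic orbit of the averaged system gives an invariant two-torus of the same stability type. The torus depends continuously on parameters. It contains every orbit whose $X$-component stays in a fixed neighbourhood of that periodic orbit.

## III. The ringing can stall the slow drift

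Put $k(u)=u/(1-u)$ and $\phi(u)=u/(1-u)^2$.

**Lemma 2.** *Up to mirroring, each closed orbit of (4) is determined by numbers $0<r<1$ and $-1\le\lambda<1$. With $q=\lambda r$, they satisfy*
$$c_n^2=4\omega^2H_n,\qquad H_n=r^n\Big(\frac{1-\lambda^n}{1-q^n}\Big)^2,\tag{6}$$
$$\omega^{-2}=\tfrac1{12}+\phi(r)+\sum_{m\ge1}\big[\phi(q^mr)+\phi(q^m/r)-2\phi(q^m)\big],\tag{7}$$
$$\pm\bar y/\omega=\tfrac12-k(r)+\sum_{m\ge1}\big[k(q^m/r)-k(q^mr)\big].\tag{8}$$

*Proof.* Take $y(t)$ even. It is an elliptic function of order two, or a trigonometric degeneration of one [17]. Substitution in (4) shows that near a pole $t_0$,
$$y=\pm i\big[(t-t_0)^{-1}-(t-t_0)\big]+O\big((t-t_0)^2\big).\tag{9}$$

As a function of $u=e^{i\omega t}$, it is invariant under $u\mapsto qu$ for some $|q|<1$. It has two poles $q_1,q_2$ in $|q|<|u|<1$, with opposite residues in $t$. Evenness gives $q_1q_2=q$. The symmetry $t\mapsto-\bar t$ preserves residues, so both poles are real. The degenerate case is $q=q_2=0$.

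After shifting by half a period if necessary, $q_1\ge|q_2|$. Put $r=q_1^2$ and $\lambda=q_2/q_1$. Matching poles gives
$$y=\bar y\pm\omega\sum_{m\ge0}\big[k(q_1q^mu)+k(q_1q^m/u)-k(q_2q^mu)-k(q_2q^m/u)\big].$$
Expanding in $u$ gives (6). The vanishing constant term in (9) gives (8). The linear term in (9) says that $\wp(2t_0)=-1$, and the $q$-series of $\wp$ turns this into (7). ∎

**Lemma 3.** *There is a closed orbit $o_0$ with $w=4$ and $\bar y=0$ that has the following properties. (A subscript $0$ marks values at $o_0$.)*

*(a) In the coordinates $(J,w)$, we have $\partial_J\omega<0$, $\partial_J\bar y<0$ and $\partial_w\bar y>1$ at $o_0$.*

*(b) The pair $(\omega,r)$ is a coordinate system near $o_0$.*

*(c) If $(r_0,\lambda)$ solves (7) with $\omega=\omega_0$ and $\lambda\in[-1,1)\setminus\{\lambda_0\}$, then $-1<\lambda<\lambda_0$.*

*Proof.* At $w=4$ the closed orbits are $y'^2=(y+1)^3(3-y)-h$, where $h=3-2E\in(0,27)$. The mean runs from $-1$ to $2$, so it vanishes on some orbit $o_0$.

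*Step 1: Locating $o_0$.* This quartic has invariants $g_2=g_3=h$. In terms of the Eisenstein series $E_4=1+240q+2160q^2+\cdots$ and $E_6=1-504q-16632q^2-\cdots$, we get
$$h=\omega^4E_4/12=\omega^6E_6/216.\tag{10}$$
The discriminant $h^3-27h^2$ is negative, so $q<0$. Also $q\to0$ as $h\to27$, and $E_4>0$ along the family, whereas $E_4(-0.005)<0$. Hence $-0.005<q<0$.

Now set $\bar y=0$ in (8). If $r\le0.05$, then (7) gives $\phi(\lambda)>-0.16$, so $\lambda>-1/4$. Then (8) gives $k(r)>0.29$, a contradiction. So $r>0.05$ and $|\lambda|<0.1$. Then (8) gives $r>0.28$, so $|\lambda|<0.018$. One more use of (8) gives $0.32<r_0<0.335$.

*Step 2: Proof of (b) and (c).* At $r=r_0$, the sum in (7) is $\Sigma(q)=\sum_mB(q^m)$, where
$$B(u)=\sum_{n\ge1}n(r_0^n+r_0^{-n}-2)u^n$$
has positive coefficients. On $|q|\le0.005$ we have $1<\Sigma'<2$. This proves (b), and gives $\omega_0^2<4/3$.

Since $\Sigma$ increases for $q\ge q_0$, any other solution has $\lambda<\lambda_0$. At $q=-r_0$ the first term is
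$$\phi(-r_0^2)+\phi(-1)-2\phi(-r_0)>-0.1-0.25+0.36>0,$$
and $B(q^{2m})+B(q^{2m+1})\ge0$ for each $m\ge1$. So $\Sigma(-r_0)>0>\Sigma(q_0)$, which excludes $\lambda=-1$.

*Step 3: Proof of (a).* By (10), $h_0<0.15$, $\omega^2=18E_4/E_6$ and $h=27E_4^3/E_6^2$. Therefore
$$\nu:=\frac{d\log\omega}{d\log h}=\frac{1+b}{6+4b},\qquad b=-\frac{\omega^2}{18}\,\frac{dE_6/dq}{dE_4/dq}.$$
In our range $dE_4/dq>216$ and $0<-dE_6/dq<504$. So at $o_0$ we have $0<b<0.2$ and $1/6<\nu<3/17$.

Put $m_l=\partial_E\oint y^l\,dt$. We use $\oint y''y^l\,dt=-l\oint y^{l-1}y'^2dt$ for $l=0,1,2$, and $\partial_E\oint y^ly'^2dt=\oint y^l\,dt$ for $l=0,1$. Eliminating $m_3,m_4,m_5$ leaves
$$\tfrac12P+(3-h)m_0+6m_1+3m_2=0,\qquad 6m_0+(12-h)m_1+6m_2=0.$$
Since $m_0=2\nu P/h>0$, we get $m_1=(4\nu-1)P/h<0$. These give the first two inequalities.

At $o_0$ we have $\partial_wJ=0$ and $\partial_w^2J=m_2$. So at fixed $J$,
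$$\partial_w\bar y=\frac{m_2}{P}=\frac{12-60\nu-h(1-4\nu)}{6h}>1.5.\qquad∎$$

## IV. A model trap holds the ringing only on average

The ringing and the resonator near $o_0$ will be modelled by
$$j'=f(z,j),\qquad \xi''+\tfrac25\kappa\xi'+\xi=-\kappa z,\qquad z=j-\eta-\xi,\tag{11}$$
with $\eta$ constant. The variables $j,\xi,\eta,z$ are rescalings of $J,x,p,-\bar y$. In this section, primes refer to the model's own time.

Let $\mathcal B=\{|z|,|j|\le10\}$, and call $\mathcal S=\{|z|,|j|<11\}$ the *square*. Suppose that $f<0$ outside $\mathcal S$. Then a solution that is bounded on all of $\mathbb R$ has $|j|\le11$, and visits $\mathcal S$. The filter from $j-\eta$ to $\xi$ has DC gain $O(\kappa)$, and its impulse response has uniformly bounded $L^1$ norm. So all variables of such a solution are bounded by an absolute constant $C_0>11$.

Fix a smooth function $f_0$ with these properties:

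- $f_0=-2z$ on $\mathcal B$, and $f_0<-2z$ on the rest of $\mathcal B'=\{|z|\le C_0,\ |j|\le11\}$.
- $f_0<0$ outside $\mathcal S$, and $f_0=-1$ outside a compact set.
- The solution of $j'=f_0(j,j)$ that descends from $+\infty$ to $0$ satisfies $\int j''e^{-it}dt\ne0$.

If the last integral vanishes, add a small, narrow bump to $f_0$ far out on the diagonal. This contributes a nonzero term, and only shifts the rest of the solution in time.

Let $\chi$ be a compactly supported cutoff that equals one on $\mathcal B$. For $\frac14\le\delta\le\frac12$, put
$$g=\delta^2-1+2z+8z^2-\tfrac83(z^3+z^4)+\tfrac{16}3zj-j^2.$$
Fix a narrow cone about the ray $z=j>0$. Given $\theta>0$, call a smooth $f$ *admissible* if:

- it is negative outside $\mathcal S$;
- it equals $-1$ far out in the cone;
- it is within $\theta^2$ of $f_0+\theta\chi g$ in $C^4$, on $\mathcal B'$ and on the cone.

Define $ae^{i\psi}=-i(\xi-i\xi')/(2+i)$. The *trap* is
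$$\mathcal T=\{|\eta|\le1,\ \tfrac12\le a\le\tfrac32,\ |z-a\cos\psi|\le1\}.$$
The *entrance orbit* is the solution with $\eta=0$ for which, in the distant past, $j'=-1$ and $\xi$ is affine in time.

**Lemma 4.** *Let $\theta$ be small, and take a compact family of admissible functions. For all sufficiently small $\kappa$:*

*(a) For each $|\eta|\le1$ there is a hyperbolic attracting cycle $\Gamma_\eta$, which attracts the corresponding slice of $\mathcal T$. Its mean and frequency are*
$$\langle z\rangle=\tfrac\theta2(\delta^2-\eta^2)+O(\theta^2),\qquad 1-\kappa\big(\tfrac1{10}+\tfrac23\theta\eta+O(\theta^2)\big),\tag{12}$$
*with the errors bounded in $C^1$ in $\eta$.*

*(b) If a compactly supported invariant probability measure has $\langle z\rangle\ge0$, then $|\eta|<3/5$, and the measure gives positive mass to $\Gamma_\eta$.*

*(c) The entrance orbit converges to $\Gamma_0$.*

*Proof.* (a) At $\kappa=\theta=0$, solutions in $\mathcal B$ converge at rate $2$ to the ellipses
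$$z=a\cos\psi,\qquad j=\eta-2a\sin\psi,\qquad\psi'=1.$$
On these,
$$\langle g\rangle=\delta^2-\eta^2-(a^2-1)^2,\qquad\langle ge^{-i\psi}\rangle=a(1-a^2)+\eta a\big(\tfrac83-2i\big).\tag{13}$$

For $\kappa=0$ and small $\theta$, the periodic response of $z$ changes by $\theta z_1+O(\theta^2)$, where $z_1'+2z_1=g$. This response is an attracting graph over $\{a\le2,\ |\eta|\le2\}$, and it persists for small $\kappa$. On it, $\xi$ is a weakly nonlinear planar oscillator. Measure its amplitude from its equilibrium. First order averaging then gives
$$a'+ia\big(\psi'-1+\tfrac\kappa{10}\big)=\kappa\theta\,\frac{\langle ge^{-i\psi}\rangle}{(2+i)^2}+\kappa a\,O(\theta^2),$$
once $\kappa$ is small enough. There is no growth term of order $\kappa$ alone, because the damping $\frac25\kappa$ cancels it.

By (13), the main term on the right is
$$\kappa\theta a\big[\tfrac{3-4i}{25}(1-a^2)-\tfrac23i\eta\big].$$
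So a hyperbolic cycle at $a=1+O(\theta)$ attracts the whole graph, except the equilibrium. The identity $\langle f\rangle=0$ gives its mean.

(b) Otherwise take counterexamples with $\theta,\kappa\to0$. Their supports project into $\mathcal B'$. From $\langle f\rangle=0$ we get
$$0\le2\langle z\rangle=\langle f_0+2z\rangle+\theta\langle\chi g\rangle+O(\theta^2).$$
Since $f_0+2z\le0$, any weak limit is carried by $\mathcal B$ and has $\langle g\rangle\ge0$. It is a mixture of the ellipses above. By (13), it gives positive mass to those with $\eta^2+(a^2-1)^2\le\frac14$, which lie in the interior of $\mathcal T$. So the original measures eventually charge the basin of $\Gamma_\eta$, and hence $\Gamma_\eta$ itself. This is a contradiction.

(c) As $\kappa\to0$, the pair $(j,\xi/\kappa)$ converges on bounded intervals to the solution of
$$j'=f(j,j),\qquad X''+X=-j,$$
with $X=-j$ in the distant past. The final oscillation of $X$ has amplitude $|\int j''e^{-it}dt|$, which is nonzero for small $\theta$.

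Fix a late time. Then $j$ is within an arbitrarily small distance $d$ of its equilibrium value, while $(\xi,\xi')$ is at least $c\kappa$ from its equilibrium value. Here $c>0$ does not depend on $d$.

The stable fibre of the equilibrium is parallel to the $j$-axis at $\kappa=0$. So along that fibre, $(\xi,\xi')$ deviates by only $O(\kappa d)$. The entrance orbit is therefore not on this fibre, and it converges to $\Gamma_0$. ∎

## V. A linear filter realizes the trap

### A. The rings that matter

Write $r=e^{-2\omega d}$. By (6), $|c_n|\le2\omega/\sinh(n\omega d)$, and so $J\le C/d^3$. Fix $J_{\max}$ larger than the area of every critical ring, and such that $J\ge J_{\max}$ implies $d\le d_0/2$.

On rings with $J\le J_{\max}$ we have $|\bar y|\le C(1+|w|^{1/3})$. We also have $\bar y\operatorname{sign}w\ge1$ when $|w|$ is large. Suppose that the resonator is bounded on $\mathbb R$ and driven by $\bar y$ along such rings, with $w=p+x$ and $p$ constant. Since $\sigma\le\kappa$, its impulse response has uniformly bounded $L^1$ norm, and so $|x|\le C(1+|p|^{1/3})$. Thus there are absolute constants $W_1,W\ge5$ with
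$$|p|\ge W_1\ \Rightarrow\ \bar y\operatorname{sign}p\ge1,\qquad |p|\le W_1\ \Rightarrow\ |w|\le W.\tag{14}$$
Let $\mathcal K$ be the compact set of rings with $J\le J_{\max}$ and $|w|\le W$.

For small $\sigma$, put $p_f=4(1+\sigma/6)^{3/2}$. Let $o_*$ be the orbit near $o_0$ with $w=p_f$ and $\bar y=0$. At $o_*$ put $\alpha=-\partial_J\bar y>0$ and $\beta=\partial_w\bar y>1$. Set $\kappa=\sigma\beta$, and
$$z=-\frac{\bar y}\mu,\quad j=\frac{\alpha(J-J_*)}\mu,\quad\xi=\frac{\beta x}\mu,\quad\eta=\frac{\beta(p-p_f)}\mu,\quad f_\mu=-\alpha PD.\tag{15}$$
The square $\mathcal S$ is now a set of closed orbits within $O(\mu)$ of $o_*$. By *the squares* we mean this set and its mirror image.

### B. Prescribing the dissipation

**Lemma 5.** *Fix a small $\theta$. There are admissible functions $f$, continuous in $\delta$ and in small $\sigma\ge0$, and an arbitrarily small rectangle $\mathcal U=\{|J-J_0|\le\ell,\ |w-4|\le\ell\}$, with the following property. For small $\sigma$, and then small $\mu$, there are filters $\Phi$, affine in $\delta^2$, such that:*

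*(a) $D>0$ whenever $J\ge J_{\max}$. On the closed orbits of $\mathcal K$ outside the squares, $D\ge c\langle y'^2\rangle$ for some $c>0$.*

*(b) As $\mu\to0$, $f_\mu\to f$ in $C^4$ on bounded sets of the $(z,j)$ plane.*

*(c) On $\mathcal U$, outside a strip $|\omega-\omega_*|\le C\mu$, we have $|f_\mu+J/J_*|\le\mu$.*

*Proof.* All the requirements are convex. So it suffices to treat $\delta=\frac14$ and $\delta=\frac12$, and to interpolate.

*Step 1: Choosing $f$.* Put $u=(\omega-\omega_*)/\mu$ and $v=(r-r_*)/\mu$. By Lemma 3, as $\mu\to0$ these become linear coordinates on the $(z,j)$ plane. The diagonal is transverse to the lines of constant $u$, and we take the cone of Section IV narrow enough to be transverse too.

Approximate the compactly supported function $f_0+\theta\chi g+1$, on a long interval of $v$, by a polynomial in $v$ whose coefficients are compactly supported in $u$. Then subtract a cutoff in $u$ times $(v/v_1)^N$. Here $v_1$ is near the end of that interval, and $N$ is large and even. This gives an admissible function
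$$f=-1-\sum_{i=0}^Nb_i(u)v^i,$$
where $b_N\ge0$, and $b_N$ is bounded below by a positive constant on the supports of the other $b_i$. The same $b_i$ serve for all small $\sigma$.

*Step 2: Singling out $o_0$ by its harmonics.* Take an integer $n_1\ge2$ such that all frequencies in $\mathcal K$ are below $n_1\omega_0/2$, and put $L=n_1!$. We shall use only harmonics $n\equiv1\pmod L$ with $n>1$. These are odd.

Consider the closed orbits in $\mathcal K$ with $|\omega-\omega_0|\le\omega_0/2$. They are analytic in a common strip, so $r$ stays away from $1$. By (7), so does $\lambda$. Let $\mathcal Z$ be the closure of their pairs $(r,\lambda)$, and let $\mathcal Z_0$ be its part with $\omega=\omega_0$.

For a function $\pi$, define
$$H[\pi]=\sum_{m\ge1}m\big[\pi(rq^{m-1})-2\pi(q^m)+\pi(\lambda q^m)\big].$$
Then $H[t^n]=H_n$.

By Lemma 3(c) and compactness, there is a small $\epsilon_1>0$ such that on $\mathcal Z_0$,
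$$|q|\ge r_0-\epsilon_1\quad\Longrightarrow\quad r\ge r_0+\epsilon_1.$$
Choose a large $n_0\equiv1\pmod L$. Let $\pi$ be smooth and odd. For $r>0$, let $\pi(r)$ equal $H_{n_0}(\omega_0,r)-(r-r_0)^N$, multiplied by a narrow cutoff that equals one near $r_0$. Here $H_{n_0}(\omega_0,r)$ refers to the coordinates of Lemma 3(b).

We claim that $(H_{n_0}-H[\pi])/r^{n_0}$ is positive on $\mathcal Z_0$, except at $o_0$.

- Where $|q|\ge r_0-\epsilon_1$, we have $H_{n_0}\ge c(r_0+\epsilon_1)^{n_0}$ and $|H[\pi]|\le Cr_0^{n_0}$. The constants do not depend on $n_0$, so a large $n_0$ suffices.
- Elsewhere $H[\pi]=\pi(r)$. For odd $n$, $H_n$ decreases strictly in $\lambda$. So by Lemma 3(c), every other point with $r=r_0$ has a larger $H_{n_0}$ than $o_0$ has. A narrow cutoff therefore suffices.

This proves the claim. Near $o_0$, the difference $H_{n_0}-H[\pi]$ equals $(r-r_0)^N$.

Now $\pi(t)=t^{n_0}\tilde\pi(t^L)$ with $\tilde\pi$ smooth on $[0,1]$. Approximate $\tilde\pi$ in $C^{N+1}$ by a polynomial. This changes $H[\pi]/r^{n_0}$ only slightly, uniformly on $\mathcal Z$ and in $C^{N+1}$ near $o_0$. Applied to arbitrary bumps at $r_0$, the same argument shows that finitely many of our $H_n$ span all $N$-jets in $r$ at $o_0$. So we can correct jets exactly, and do so smoothly in $(\omega,r_*)$.

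We obtain a finite set $\mathcal N$ of our harmonics, and functions
$$F_i=\sum_{n\in\mathcal N}a_{in}(\omega,r_*)H_n,\qquad0\le i\le N,$$
for $(\omega,r_*)$ near $(\omega_0,r_0)$. At fixed $\omega$, the $N$-jet of $F_i$ at the point $r=r_*$ near $o_0$ is $(r-r_*)^i$. If $\Delta$ is the distance in $\mathcal Z$ from that point, then at this $\omega$,
$$F_N\ge c\,r^{n_0}\Delta^N,\qquad|F_i|\le C\,r^{n_0}\Delta^i.\tag{16}$$

*Step 3: Orbits with frequency near $\omega_0$.* Choose a small closed interval $I$ about $\omega_0$ such that $nI\cap mI=\emptyset$ whenever $n\in\mathcal N$ and $m\ne n$. Choose $\mathcal U$ so that $\omega\in I$ and $d\ge0.9d_0$ on it. Neither choice depends on $\sigma$.

Let $R=R_0=1/(\alpha J_*)$ outside the bands $nI$, $n\in\mathcal N$. By (5) and (6), we can define $R$ smoothly inside these bands so that, for $\omega\in I$,
$$f_\mu=-J/J_*-\sum_{i=0}^Nb_i(u)\mu^{-i}F_i .$$
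This gives (b) and (c). It also gives $D>0$ on the closed orbits of $\mathcal K$ with $\omega\in I$ that lie outside the squares. Indeed, for bounded $\Delta/\mu$ this follows from (b), and for large $\Delta/\mu$ it follows from (16).

An orbit of $\mathcal K$ with $\omega\in mI$, $m\ge2$, has no harmonic in the bands, because $m\le n_1$ divides no element of $\mathcal N$. So $D>0$ there too.

*Step 4: The remaining orbits of $\mathcal K$.* We have $D/\langle y'^2\rangle=\int R\,d\mathfrak m$, where $\mathfrak m$ is the normalized spectral measure of $y'$. These measures are tight, because $\langle y''^2\rangle\le C\langle y'^2\rangle$. Let $\mathfrak M$ be the compact closure of those belonging to orbits outside the squares.

Let $R_1\ge0$ be continuous on $[0,\infty)$, and vanish exactly on $\bigcup_{m\ge1}mI$. This union contains a half-line. We show that
$$\mathfrak m\in\mathfrak M,\quad\int R_1\,d\mathfrak m=0\quad\Longrightarrow\quad\int R\,d\mathfrak m>0.$$

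First suppose that $\mathfrak m$ is a limit along orbits with $\omega\to0$. These orbits may shrink to a degenerate equilibrium. Then $\langle y''^2\rangle/\langle y'^2\rangle\to0$, and $\mathfrak m$ is the point mass at zero. Otherwise they approach one or two homoclinic loops. Then $\mathfrak m$ has a nonzero analytic density, given by the squared Fourier transforms of $y'$ on the loops. In both cases $\int R_1\,d\mathfrak m>0$.

So $\mathfrak m$ belongs to a closed orbit, or is the point mass at the frequency of a centre. Since $c_1\ne0$, the frequency lies in some $mI$. Step 3 covers closed orbits, and centres have frequencies below the bands. The implication follows.

By compactness, adding a large multiple of $R_1$ to $R$ makes $\int R\,d\mathfrak m\ge c>0$ on $\mathfrak M$. This changes nothing on $\mathcal U$.

*Step 5: Large orbits, and rationality.* Orbits whose frequency is above all the bands have $D\ge R_0\langle y'^2\rangle$. The other orbits with $J\ge J_{\max}$ form a compact family, since $\omega\to\infty$ as $|w|+|E|\to\infty$.

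Add to $R$ a ramp that rises from zero to $e^{3d_0\Omega_1/2}$ on $[\Omega_1,\Omega_1+1]$, and is constant afterwards. Let $\Omega_1\to\infty$. By (6), its contribution to $D$ tends to infinity on that compact family, where $d\le d_0/2$. On $\mathcal U$, where $d\ge0.9d_0$, it tends to zero with all derivatives. Fix a large $\Omega_1$.

Finally, approximate $R$ uniformly on $[0,\infty]$ by a polynomial in $1/(1+\Omega^2)$. By partial fractions, such a function is $\operatorname{Re}\Phi(i\Omega)$ for a stable, proper, real rational $\Phi$. A close enough approximation preserves (a)–(c), and has $\Phi(\infty)>0$. ∎

## VI. Every periodic orbit lies in the trap

We fix $\theta$, $\mathcal U$, $\sigma$, $\mu$ and $\Phi$, in this order. Only $\varepsilon$, $\zeta$ and $\delta$ remain free.

### A. Periodic solutions follow frozen motions

A *frozen motion* is a bounded continuous path $(o,p,x,\dot x)$, defined for all real $\tau$, with $p$ constant, $w=p+x$, and
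$$\dot E=-D-\bar y\dot x,\qquad\mu^2\ddot x+\tfrac25\kappa\mu\dot x+x=\sigma\bar y.\tag{17}$$
We do not assume that it is determined by its initial point. On closed orbits it satisfies $\dot J=-PD$. In the variables (15) and the time $\tau/\mu$, system (17) converges to (11) as $\mu\to0$. So the cycles $\Gamma_\eta$ persist in (17), and still attract $\mathcal T$.

**Lemma 6.** *Take periodic solutions of (2) with $\varepsilon,\zeta\to0$ and $\delta$ convergent. They are uniformly bounded. After any time shifts, a subsequence converges locally uniformly in $\tau$ to a frozen motion, and*
$$\frac{p(\tau)-p(0)}\varepsilon\to-\int_0^\tau\bar y .\tag{18}$$

*Proof.* Define $y_p$ by $N(y_p)+y_p=p$. Let $A$ be the maximum of $|y|$ and $|y_p|$ along the solution. Then $x=O(A)$, the derivatives $x',p',y_p'$ are $O(\zeta A)$, and $\Phi[y']=\Phi(\infty)y'+O(A)$. Put
$$\hat E=\tfrac12y'^2+\int_{y_p}^y\big(N(s)+s-p\big)ds,$$
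$$V=\hat E-\tfrac72y^2-xy+\tfrac12\zeta\Phi(\infty)(y-y_p)y'.$$
Then $V=(1+o(1))\hat E+O(A^2)$. Since $N$ is increasing, (2) gives $V'\le-c\zeta\hat E+C\zeta A^2$. Periodicity therefore implies $\hat E\le CA^2$.

Suppose that $A\to\infty$. Since $N'(y)\ge c\min(y^2,\zeta^{-2})$, we get $y-y_p=o(A)$ uniformly. At a maximum of $|p|$, we have $|y|=|p|/(2K)$ and $|y_p|\ge|p|/(K+1)$. So $\max|y_p|=o(A)$, and then $A=o(A)$. This contradiction bounds $A$, and hence all the states.

Now $w$ is uniformly Lipschitz in $\tau$, and so is $E$, up to an error $O(\zeta^2)$. At most two rings share a value of $(w,E)$. So the continuous paths of rings are asymptotically equicontinuous, and a subsequence converges.

On long intervals of the fast time $t$, the solutions follow (4), and the filter forgets its initial state. Each ring has only one invariant measure. So the averages of $y$ and $y'\Phi[y']$ on these intervals tend uniformly to $\bar y$ and $D$. Passing to the limit in the integrated equations gives (17) and (18). ∎

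### B. Every jump from a fold is trapped

The rest points of (17) are the critical rings with $x=\sigma\bar y$ and $\dot x=0$. They solve
$$2\bar y^3-(6+\sigma)\bar y=p.$$
There are three branches:

- $e_+(p)$ for $p\ge-p_f$, on which $\bar y>1$;
- its mirror image $e_-(p)$ for $p\le p_f$;
- a middle branch $e_0(p)$ for $|p|<p_f$, on which $\bar y$ and $p$ have opposite signs.

The total energy $\mathcal H=E+(x^2+\mu^2\dot x^2)/(2\sigma)$ obeys
$$\dot{\mathcal H}=-D-\tfrac25\beta\mu\dot x^2.\tag{19}$$
Except at the folds $e_\pm(\mp p_f)$, the points $e_\pm(p)$ are strict local minima of $\mathcal H$ at fixed $p$.

**Lemma 7.** *Let $\mathcal U$, $\sigma$ and $\mu$ be successively small. Consider a frozen motion with rings in $\mathcal K$ and $|p|\le W_1$.*

*(a) It has $|x|+\mu|\dot x|\le C\sqrt\sigma$, with $C$ independent of $\sigma$ and $\mu$.*

*(b) If it eventually avoids the squares, in either direction of time, then it converges to a rest point in that direction.*

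*(c) If it is not constant and tends to $e_-(p_f)$ as $\tau\to-\infty$, then it converges to $\Gamma_0$.*

*(d) Suppose that it stays in $\mathcal U$. If $\int_{-T}^0z\ge0$ for all $T>0$, then $|\eta|<4/5$. If $\int_0^Tz\ge0$ for all $T>0$, then $|\eta|<4/5$ and it converges to $\Gamma_\eta$.*

*Proof.* (a) By Lemma 5, $-D\le C$ on $\mathcal K$, uniformly in $\mu$. Take a time at which $\mathcal H$ is within $\mu$ of its supremum. Integrate (19) over the preceding interval of length $\mu$. This shows that $\mu\dot x$ has mean square $O(\mu)$ on that interval. The resonator equation then gives $|x|+\mu|\dot x|=O(\sigma+\sqrt\mu)$ at the chosen time. For $\mu\le\sigma^2$, we get $\sup\mathcal H\le C$. Since $E$ is bounded on $\mathcal K$, (a) follows.

(b) Outside the squares, $\mathcal H$ is nonincreasing. Limits of time shifts have constant $\mathcal H$, so they have $D=\dot x=0$ and are rest points. There are at most three of these, and the limit set is connected.

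(c) The motion either meets $\mathcal S$ or, by (b), converges to $e_+(p_f)$. By (a), $|w-4|=O(\sqrt\sigma)$ throughout. So in both cases it enters $\mathcal U$ through the top edge $J=J_0+\ell$.

Let $x_s(J)$ solve $x_s=\sigma\bar y(J,p+x_s)$. On $\mathcal U$ we have $\sigma\partial_w\bar y=\kappa(1+O(\ell))$. For small $\ell$, the damping $\frac25\kappa$ dominates the variation of this coefficient. So in the time $\tau/\mu$, the vector $(x-x_s,\mu\dot x)$ obeys an exponentially stable linear equation with input $O(\mu|\dot J|)$.

Outside the strip of Lemma 5(c), $\dot J$ is negative and of order one. Since $\partial_J\omega\ne0$ and $\sigma$ is small, the motion cannot meet the strip while $J\ge J_0+\ell/2$. This stage lasts for a time of order one. After it, the vector is $O(\mu)$, and remains so until the strip is met. Hence the strip is first met at $j=O(1)$.

Shift time so that $j(0)$ is a large fixed number, and let $\mu\to0$. Any limit solves (11) with $\eta=0$. For negative times it has $j'=-1$, with $\xi+\kappa j/(1-\kappa)$ and $\xi'$ bounded. The only such solution is the entrance orbit. By Lemma 4(c), our motion therefore enters $\mathcal T$ when $\mu$ is small.

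(d) Since $J$ decreases outside $\mathcal S$, the motion has $|j|\le11$ and visits $\mathcal S$. Apply the stability estimate in (c) about $x_s(J_*)$. It bounds $\xi$, its derivative and $\eta$, independently of $\mu$.

Time averages give an invariant measure with $\langle z\rangle\ge0$. As $\mu\to0$, any weak limit of such measures satisfies Lemma 4(b). So for small $\mu$, we have $|\eta|<4/5$, and the measure charges the interior of $\mathcal T$. For forward averages, this means that the motion enters $\mathcal T$ and converges to $\Gamma_\eta$. ∎

### C. Confinement

**Lemma 8.** *For all small $\varepsilon$ and $\zeta$, uniformly in $\delta$, every nonconstant periodic solution of (2) stays in $\mathcal T$ or in its mirror image.*

*Proof.* Otherwise take counterexamples with $\varepsilon,\zeta\to0$. Pass to a subsequence along which $\delta$ converges, and the paths $(o,p,x,\dot x)$ converge in the Hausdorff sense to a set $\Lambda$. By Lemma 6, each point of $\Lambda$ lies on a frozen motion in $\Lambda$.

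The cycles $\Gamma_\eta$ are uniformly attracting. So by Lemma 6, a solution that comes close to them stays close for as long as $|\eta|\le1$. By (18), $\eta$ then drifts with the sign of $\langle z\rangle$.

*Step 1: $\Lambda$ lies over $\mathcal K$.* By Lemma 5(a), frozen motions have $J\le J_{\max}$. Applying (14) and (18) at a maximum of $|p|$ gives $|p|\le W_1$. Hence $|w|\le W$.

*Step 2: $\Lambda$ contains no point $e_\pm(p)$.* By mirroring, it suffices to treat $e_-$. Suppose that $p_1$ is the largest $p$ with $e_-(p)\in\Lambda$. Take a small closed neighbourhood $\mathcal O$ of $e_-(p_1)$. In it $y<-\frac12$, so $p$ increases strictly along solutions of (2).

Our periodic solutions approach $e_-(p_1)$, and must then leave $\mathcal O$. Their exit points accumulate at a point of $\Lambda\cap\partial\mathcal O$ with $p\ge p_1$. This point lies on a frozen motion whose future is in $\Lambda$ and whose past is in $\mathcal O$. (If the transit times are bounded, extend the past by the rest point.) By Lemma 7(b), that past converges to a rest point in $\mathcal O$.

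If $p_1<p_f$, this rest point is a strict local minimum of $\mathcal H$, so the motion is constant. The exit point is then $e_-(p)$ with $p>p_1$, contrary to the choice of $p_1$.

So $p_1=p_f$, and the motion leaves the fold. By Lemma 7(c), it converges to $\Gamma_0$. The periodic solutions therefore come close to $\Gamma_0$. By (12), the drift of $\eta$ is positive near $-1/8$ and negative near $4/5$. So they never leave $\mathcal T$ again, and cannot return to $\mathcal O$. This contradicts periodicity.

*Step 3: $\Lambda$ does not meet the squares.* Suppose that it meets $\mathcal S$. We first show that the solutions eventually stay in $\mathcal U$. Otherwise a frozen motion in $\Lambda$ reaches $\partial\mathcal U$ from inside. It cannot do so at the top edge, where $\dot J<0$. From the bottom edge it never returns to $\mathcal S$, because $J$ decreases. From a side edge it never returns either, by Lemma 7(a). In these cases it converges to $e_+(p)$, which contradicts Step 2.

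Now apply (18) after a minimum of $p$, and before a maximum of $p$. Lemma 7(d) shows that $|\eta|\le4/5$ on $\Lambda$, and that the solutions come close to a cycle $\Gamma_\eta$. So they stay in $\mathcal T$, contrary to our assumption.

*Step 4: $\Lambda=\{e_0(0)\}$.* By Steps 2 and 3 and Lemma 7(b), every frozen motion in $\Lambda$ converges to $e_0(p)$ in both directions. By (19), it is constant. On the middle branch, (18) drives $p$ away from zero. Applying this at the extrema of $p$ gives $p=0$.

*Step 5: This too is impossible.* The ring $e_0(0)$ is the figure eight formed by the pulses $y_h=\pm\sqrt6\operatorname{sech}(\sqrt6\,t)$.

Multiply the first equation of (2) by $y'$, and average over a period. The other two equations give $\langle py\rangle\ge0$ and $\langle x'y\rangle\ge0$. Hence
$$\langle y'\Phi[y']\rangle\le\varepsilon\langle y^2\rangle+\zeta^2\langle y'^2\rangle.\tag{20}$$
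Also $M[y]=-N(y)+e$, so (3) gives
$$\langle y^2\rangle+\langle y'^2\rangle\le C\langle N(y)^2\rangle.\tag{21}$$

Since $|N(y)|\le C|y|^3$ and $y\not\equiv0$, (21) shows that $\max|y|$ does not tend to zero. So $y$ is a train of approximate pulses $y_h$, whose separations tend to infinity. By (21), the times with $|y|\le b$ contribute at most a fraction $Cb^4$ of $\langle N(y)^2\rangle$. Therefore the normalized spectral measure of $N(y)$ converges to that of $2y_h^3$.

By (3), $s/M(s)\to s/(s^2-6)$ uniformly on the imaginary axis. Since $y_h''-6y_h=-2y_h^3$, we get
$$\frac{\langle y'\Phi[y']\rangle}{\langle N(y)^2\rangle}\to\frac{\int R(\Omega)\,|\widehat{y_h'}(\Omega)|^2d\Omega}{\int|\widehat{2y_h^3}(\Omega)|^2d\Omega}.$$
This limit is positive, by Lemma 5(a) applied to closed orbits that approach the pulse. But (20) and (21) make it nonpositive. ∎

## VII. No periodic orbit exists

*Proof of Theorem 1.* By Lemma 1, only part 3 remains. By Lemma 8 and mirroring, it suffices to exclude periodic orbits in $\mathcal T$.

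*Step 1: The averaged system has two cycles.* Over $\mathcal T$, the states in which the filter follows its periodic response form an exponentially attracting manifold at $\zeta=0$. This manifold persists, and contains our periodic solutions. On it, (2) has one fast angle, namely the phase of the ringing. The averaged system is
$$\dot J=-PD,\qquad\dot p=-\varepsilon\bar y,\qquad\mu^2\ddot x+\tfrac25\kappa\mu\dot x+x=\sigma\bar y.\tag{22}$$

For small $\varepsilon$, the attracting cylinder $\bigcup_\eta\Gamma_\eta$ persists in (22). Its return map moves $\eta$ by a positive multiple of $\varepsilon\langle z\rangle$, up to $O(\varepsilon^2)$ in $C^1$. By (12), this map has exactly two fixed points, and both are hyperbolic. They give an attracting cycle at $\eta=\delta+O(\theta)$, and a saddle cycle at $\eta=-\delta+O(\theta)$. These are the only chain recurrent orbits that stay in $\mathcal T$. Fix such an $\varepsilon$.

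*Step 2: Every periodic orbit in the trap lies on one of two tori.* As $\zeta\to0$, periodic solutions in $\mathcal T$ accumulate on chain recurrent sets of (22), and hence on one of these cycles. By the averaging theorem, for small $\zeta$ each of them lies on one of two invariant tori. One torus is attracting.

Let $\rho_\pm(\zeta,\delta)$ be the rotation numbers of the tori, counted as slow turns per fast turn. They are continuous. Uniformly in $\delta$,
$$\rho_\pm=\zeta\big(c_\pm(\delta)+o(1)\big)\qquad\text{as }\zeta\to0.$$
Since $\mu$ and $\varepsilon$ were chosen after $\theta$ and $\kappa$, (12) gives
$$c_\pm(\delta)=\frac{1-\kappa\big(\frac1{10}\pm\frac23\theta\delta+O(\theta^2)\big)}{\mu\,\omega_*}.$$

*Step 3: Both rotation numbers can be made irrational.* Take a small $\zeta_0$, and consider the map $(\rho_+,\ \rho_+/\rho_-)$ on the rectangle
$$\zeta_0\le\zeta\le2\zeta_0,\qquad\tfrac14\le\delta\le\tfrac12 .$$
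Every value of $\rho_+$ on the edge $\zeta=\zeta_0$ is below every value on the edge $\zeta=2\zeta_0$. Moreover,
$$\rho_+/\rho_-=1-\tfrac43\kappa\theta\delta+O(\kappa\theta^2).$$
So every value of this ratio on the edge $\delta=\frac12$ is below every value on the edge $\delta=\frac14$.

By the Poincaré–Miranda theorem, the image of the map contains an open rectangle. We can therefore choose $(\zeta,\delta)$ so that $\rho_+$ and $\rho_-$ are both irrational. Then neither torus carries a periodic orbit, and neither do their mirror images. For this plant, the SFS has no periodic orbit at $\gamma=1$. ∎
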